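# The Implicit Bias of Group DRO: Cost-Sensitive SVMs with Dyadic Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group distributionally robust optimization (Group DRO) runs gradient descent while shifting weight toward the groups with the largest loss. Without regularization, it is commonly expected to reach the same max-margin classifier as empirical risk minimization (ERM). Existing theory supports this only under the assumption that no group weight vanishes. We determine the implicit bias of Group DRO for linear models with cross-entropy loss on *every* dataset, with no assumption on the weights. For small constant step sizes, the iterates divided by $\log t$ converge to a cost-sensitive support-vector machine (SVM). The margin of each group belongs to $\{1,\frac12,\frac14,\dots\}\cup\{0\}$, is given by an explicit recursion, and can take any of these values. On separable data the result holds for all step sizes and for mini-batches. There, plain Group DRO does agree with ERM, although its weights can vanish. The standard group adjustments, however small, give the entire margin to the smallest group. We also prove that an arbitrary reweighting rule has the asymptotics of ERM on separable data if and only if its regret is subpolynomial. Finally, two data models show that the change of bias can greatly improve or greatly worsen the worst-group error.

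## 1 Introduction

### 1.1 Motivation and contributions

A classifier with small average error can still fail on an underrepresented group. A standard remedy is the online Group DRO algorithm of [SKHL20]. It keeps one weight per group, raises the weights of high-loss groups multiplicatively, and takes gradient steps on the weighted loss. Optional *group adjustments* add a constant to each group's loss, to account for the larger generalization gap of small groups.

When the loss has no finite minimizer, the learned classifier is determined by the implicit bias of the algorithm. For ERM this bias is known on separable data [SHN+18] and on non-separable data [JT19]. Fixed importance weights do not change it [BL19, XYR21]. Neither do time-varying weights that stay bounded away from zero [ZDKR23]. But the weights of Group DRO are produced by the training dynamics, so a lower bound on them cannot simply be imposed. This leaves the basic questions open. *Which classifier does Group DRO converge to? Do its weights stay positive? Exactly when does reweighting fail to change the limit?*

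We answer these questions for linear models with any number of classes.

- **The limit on every dataset.** Group DRO converges to a cost-sensitive SVM whose group margins are zero or powers of $1/2$ (Theorem 1). Even without adjustments, this limit can differ from that of ERM.
- **Separable data, any step sizes.** Here the characterization holds for all constant step sizes and for the stochastic algorithm (Theorem 2). Without adjustments the limit is the ordinary SVM, yet the weight of a group with no support vector decays polynomially (Proposition 1). With the standard adjustments, only the smallest group is required to have a positive margin.
- **An exact criterion for general reweighting.** On separable data, the asymptotics of ERM are preserved if and only if the weights have regret at most $t^{o(1)}$ (Theorem 3).
- **Consequences for generalization.** In one model, adjustments reduce the worst-group error by a factor of the order of the imbalance ratio. In another, they drive it to one while the error of ERM vanishes (Proposition 2).

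### 1.2 Connections to related literature

**Reweighting under overparameterization.** The weak effect of importance weights was observed in [BL19, SRKL20] and analyzed in [XYR21]. The closest work is [ZDKR23], which treats time-varying weights for linear models and wide networks. It assumes that all weights stay bounded away from zero, and in most results that they converge. We remove this assumption for linear classification, show that Group DRO can violate it, and find the limit in the cases where the conclusion fails too. The benefit of reweighting early in training is studied in [ZT26].

**Changing the bias through the loss.** Polynomially tailed losses restore the effect of weights [WCHH22]. Multiplicative logit adjustments lead to an SVM with group-dependent margins [KPOT21], and we use that program below. In those works the user selects the bias by changing the loss. Here the loss is ordinary cross-entropy, and the margins arise from the dynamics.

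**Optimization of the worst-group loss.** The $O(t^{-1/2})$ guarantee in [SKHL20] follows [NJLS09] and concerns bounded domains. It does not identify a direction of divergence. The sensitivity of the worst-group objective to unequal noise levels is discussed in [AZ22].

**Techniques.** We use the moving comparator $\hat w\log t$ of [SHN+18], the data decomposition and fixed-comparator bound of [JT19], the exponential-weights potential of [FS97], and the comparator shift for large steps of [WBTY24]. Our recursion is a form of facial reduction [BW81], which is known to produce exponents $2^{-r}$ in error bounds for convex systems [WP94, Stu00]. The new difficulty is that Group DRO is not a descent method and its weights have no lower bound. We handle it by bounding margins only at the *averaged* iterate, and then transferring the bound to the last iterate by summation by parts.

## 2 Problem setup

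**Data.** There are $n$ examples, partitioned into nonempty groups $I_1,\dots,I_K$ of sizes $n_g$. For a linear model $w\in\mathbb R^p$, the cross-entropy loss of example $i$ is
$$\ell_i(w)=\log\Big(1+\sum_{j\in J_i}e^{-\langle z_j,w\rangle}\Big).$$
Each $j\in J_i$ is a *comparison* between the true class and one wrong class, and $\langle z_j,w\rangle$ is the difference of their logits. In binary logistic regression, example $i$ has the single comparison $z_i=y_ix_i$. We write $g(j)$ for the group that owns comparison $j$. The vectors $z_j$ are arbitrary. We normalize $\|z_j\|\le1$, which amounts to rescaling $w$ and its step size.

**Separable comparisons.** Let $\mathcal C=\{w:\langle z_j,w\rangle\ge0\text{ for all }j\}$. Let $\mathcal S$ be the set of comparisons with $\langle z_j,w\rangle>0$ for some $w\in\mathcal C$, and let $\mathcal N$ be the rest. Summing and scaling such vectors gives $\bar u$ with
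$$\langle z_j,\bar u\rangle\ge1\quad(j\in\mathcal S),\qquad \langle z_j,\bar u\rangle=0\quad(j\in\mathcal N).$$
The data are *separable* if $\mathcal N=\emptyset$.

**Worst-group loss.** Given adjustments $c\in\mathbb R^K$, define
$$L_g(w)=\frac1{n_g}\sum_{i\in I_g}\ell_i(w),\qquad F(w)=\max_g\{L_g(w)+c_g\},\qquad F_\star=\inf_wF(w).$$
*Plain* Group DRO has $c=0$. The adjustments of [SKHL20] are $c_g=c_0/\sqrt{n_g}$ with $c_0>0$.

### 2.1 Algorithms

**Group DRO.** Fix step sizes $\eta,\nu>0$, any $w_1$, and a probability vector $q_0$ with positive entries. For $t\ge1$,
$$q_{t,g}\propto q_{t-1,g}\,e^{\nu(L_g(w_t)+c_g)},\qquad w_{t+1}=w_t-\eta G_t,\qquad G_t=\sum_gq_{t,g}\nabla L_g(w_t),\tag{1}$$
where $q_t$ is normalized to sum to one. We write $\bar w_t=\frac1t\sum_{s\le t}w_s$.

**Stochastic Group DRO.** At step $t$, replace $L_g$ in (1) by $L_{t,g}=\sum_{i\in I_g}\xi_{t,i}\ell_i$. The random coefficients satisfy
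$$\xi_{t,i}\ge0,\qquad\sum_{i\in I_g}\xi_{t,i}\le1,\qquad \mathbb E[\xi_{t,i}\mid\text{past}]\ge\pi$$
for a constant $\pi>0$. This covers full batches, group averages over random mini-batches, and the single-example Algorithm 1 of [SKHL20].

**Cost-sensitive SVM.** For $\delta\in[0,1]^K$, put $m_j=\delta_{g(j)}$ for $j\in\mathcal S$ and $m_j=0$ for $j\in\mathcal N$. Define
$$\hat w(\delta)=\arg\min_w\|w\|\quad\text{subject to}\quad\langle z_j,w\rangle\ge m_j\ \text{ for all }j.\tag{2}$$
The vector $\bar u$ is feasible. The choice $\delta=\mathbf 1$ gives the max-margin solution associated with ERM.

## 3 Insights on Group DRO

### 3.1 Which groups receive a margin?

We begin with informal intuition. After $t$ steps, the excess loss is about $1/t$. A group that determines $F_\star$ must reduce its separable losses to this level, which takes margin $\log t$. A group whose loss can stay strictly below the maximum needs only a bounded margin.

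There is also an intermediate case. Moving a distance $t^{-1/2}$ from the minimizer of one group costs that group only $1/t$, but may save a second group $t^{-1/2}$. The second group then needs margin $\frac12\log t$. It can make the same trade with a third group, which needs $\frac14\log t$.

To make this precise, let $\bar\ell_i,\bar L_g,\bar F$ be obtained from $\ell_i,L_g,F$ by deleting all comparisons in $\mathcal S$. The function $\bar F$ attains its minimum, which equals $F_\star$. Call $g$ *tight* if $\bar L_g(v)+c_g=F_\star$ at every minimizer $v$, and let $\mathcal T$ be the set of tight groups. Fix a minimizer $\bar v$ at which only the tight groups attain $F_\star$, and put $a_g=\nabla\bar L_g(\bar v)$.

Starting from $\mathcal T_{-1}=\emptyset$, define for $r=0,1,\dots$
$$
\begin{aligned}
V_r&=\operatorname{span}\{z_j:\ j\in\mathcal N,\ g(j)\in\mathcal T_{r-1}\},\\
\mathcal T_r&=\Big\{g\in\mathcal T:\ \sum_{h\in\mathcal T}\lambda_ha_h\in V_r\text{ for some }\lambda\ge0\text{ with }\lambda_g>0\Big\}.
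\end{aligned}\tag{3}
$$
These sets increase to $\mathcal T$ within $K$ rounds and do not depend on the choice of $\bar v$ (Lemma 1). Set
$$\delta_g=2^{-r}\ \text{ for }g\in\mathcal T_r\setminus\mathcal T_{r-1},\qquad\delta_g=0\ \text{ for }g\notin\mathcal T.\tag{4}$$

**Theorem 1 (Implicit bias of Group DRO).** *For every dataset and every $c\in\mathbb R^K$ there is $\eta_0>0$ such that the following holds. For all $\eta,\nu\in(0,\eta_0]$ and every initialization, the iterates (1) satisfy*
$$w_t=\hat w(\delta)\log t+O\big(\sqrt{\log t\,\log\log t}\big),\tag{5}$$
*with $\delta$ given by (4). Moreover, $F(\bar w_t)-F_\star=O(\log^2t/t)$.*

In particular, $w_t$ converges in direction to $\hat w(\delta)$ whenever this vector is nonzero. The limit depends on neither the initialization nor the ratio of the step sizes. With one group and two classes, we recover the limit direction and directional rate of [JT19]. With several groups, plain Group DRO can already depart from ERM.

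**Example 1 (One noisy group).** Let $c=0$, and suppose that $\mathcal N$ is nonempty and belongs entirely to group 1. A single input that appears with two labels can cause this. Then $F_\star>0$, while $\bar L_g\equiv0$ for $g\ne1$. Hence $\delta=(1,0,\dots,0)$. Group DRO maximizes the margin of the noisy group alone, and asks only for nonnegative margins on the clean groups.

**Example 2 (Every power of $1/2$ occurs).** Take binary logistic regression with $c=0$ and orthonormal vectors $\mathbf e_1,\dots,\mathbf e_K,\mathbf e'_1,\dots,\mathbf e'_K$. Give each group five vectors $z_i$:
$$\text{group }1:\ \mathbf e_1,-\mathbf e_1,\mathbf e_1,-\mathbf e_1,\mathbf e'_1;\qquad\text{group }g\ge2:\ \mathbf e_g,-\mathbf e_g,\mathbf e_{g-1},\mathbf e_{g-1},\mathbf e'_g.$$
Only the $\mathbf e'_g$ are separable. We have $\bar L_g(0)=\frac45\log2$ for all $g$. Also $\bar L_1(v)\ge\frac45\log2$, with equality only if $\langle\mathbf e_1,v\rangle=0$. By induction on $g$, every minimizer of $\bar F$ is orthogonal to all $\mathbf e_g$, so all groups are tight. Since $a_1=0$ and $a_g=-\mathbf e_{g-1}/5$, we get $\mathcal T_r=\{1,\dots,r+1\}$ for $r<K$. Therefore
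$$\frac{w_t}{\log t}\to\mathbf e'_1+\tfrac12\mathbf e'_2+\dots+2^{1-K}\mathbf e'_K,$$
whereas ERM gives $\mathbf e'_1+\dots+\mathbf e'_K$.

**Remark 1.** Fractional margins occur at the transition between margins $0$ and $1$. Suppose $g\notin\mathcal T_0$. A probability vector $\lambda$ on $\mathcal T_0$ with $\sum_h\lambda_ha_h=0$ certifies the lower bound $F_\star$ without involving $c_g$. Lowering $c_g$ therefore leaves $F_\star$ unchanged and makes $\delta_g=0$. With the other adjustments fixed, at most one value of $c_g$ gives $0<\delta_g<1$.

### 3.2 Separable data: When does reweighting matter?

On separable data $\bar L_g\equiv0$, so $\mathcal T=\mathcal T_0$ is the set of groups with the largest adjustment. In this case no restriction on the step sizes is needed.

**Theorem 2 (Separable data).** *Suppose that the data are separable. Let $\delta_g=1$ if $c_g=\max_hc_h$, and $\delta_g=0$ otherwise. For all $\eta,\nu>0$ and every initialization, stochastic Group DRO satisfies (5) almost surely.*

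Thus plain Group DRO converges to the ordinary SVM. With $c_g=c_0/\sqrt{n_g}$, only the groups of smallest size are required to have a positive margin. This limit is the same for every $c_0>0$, so in the long run $c_0$ does not control a tradeoff between groups.

The agreement with ERM at $c=0$ cannot be explained by a lower bound on the weights.

**Proposition 1 (Vanishing weights).** *Run (1) on separable data with $c=0$, and let $\hat w=\hat w(\mathbf 1)$. If $\langle z_j,\hat w\rangle>1$ for all comparisons of group $g$, then*
$$q_{t,g}=t^{-\nu\|\hat w\|^2/\eta+o(1)}.$$

The relevant property is low regret. Consider the update of $w_t$ in (1) with an *arbitrary* sequence of probability vectors $q_t$. Singleton groups give general per-example reweighting. Define
$$\mathrm{Reg}_T=\max_g\sum_{t\le T}\Big(L_g(w_t)-\sum_hq_{t,h}L_h(w_t)\Big).$$

**Theorem 3 (Reweighting versus ERM).** *On separable data, for any $\eta>0$ and any sequence $(q_t)$,*
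$$\frac{w_t}{\log t}\to\hat w(\mathbf 1)\quad\Longleftrightarrow\quad\mathrm{Reg}_T\le T^{o(1)}.$$

The proof shows that weights bounded away from zero have regret $O(\log^2T)$, so they are a special case. The criterion also covers rules with zero weights. For example, always training on the currently worst group has nonpositive regret.

## 4 Generalization analysis

We now compare the two limits of Theorem 2 in binary classification with group sizes $n_1<n_2$. ERM and plain Group DRO give $\hat w(1,1)$. Adjusted Group DRO gives $\hat w(1,0)$. Neither limit is uniformly better.

**Proposition 2 (Adjustments can help or hurt).**

*(a) Let the groups be the classes, with $x$ uniform on $[0,1]$ in group 1 and on $[-1,0]$ in group 2. Use the features $(x,1)$. The expected worst-group test error of $\hat w(1,0)$ is $\frac1{n_2+1}$. That of $\hat w(1,1)$ is at least $\frac12\big(\frac1{n_1+1}-\frac1{n_2+1}\big)$.*

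*(b) In group $g$, let $yx=\mu_g+\sigma\zeta$ with $\zeta\sim N(0,I_p/p)$. Here $\mu_1,\mu_2$ are fixed linearly independent vectors with $\langle\mu_1,\mu_2\rangle<0$. Fix $n_1,n_2$ and a sufficiently small $\sigma>0$. As $p\to\infty$, both group errors of $\hat w(1,1)$ tend to $0$ in probability, while the error of $\hat w(1,0)$ on group 2 tends to $1$.*

In (a), the many majority examples locate the class boundary accurately, and a zero margin exploits this. Related effects of imbalance on max-margin classifiers appear in [CAAL23]. In (b), the negative inner product models a spurious feature that is stronger than the core feature. The majority then meets its zero-margin constraints only by fitting noise.

## 5 Concluding remarks

For linear classifiers, Group DRO has a single description on all datasets: it solves a cost-sensitive SVM with the margins (4). Its agreement with ERM on separable data can be broken by an arbitrarily small adjustment or by one conflicting label.

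The results have three limitations. On non-separable data we need full batches and small step sizes, and our threshold $\eta_0$ is very conservative. We do not claim that the remainder in (5) is sharp; for ERM on separable binary data it is $O(\log\log t)$ [SHN+18]. Finally, the features are fixed, and the corresponding question for feature learning remains open.

## References

[AZ22] A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.

[BL19] J. Byrd and Z. Lipton. What is the effect of importance weighting in deep learning? *ICML*, 2019.

[BW81] J. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 1981.

[CAAL23] K. Chaudhuri, K. Ahuja, M. Arjovsky, and D. Lopez-Paz. Why does throwing away data improve worst-group error? *ICML*, 2023.

[FS97] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.

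[JT19] Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.

[KPOT21] G. R. Kini, O. Paraskevas, S. Oymak, and C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. *NeurIPS*, 2021.

[NJLS09] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[Sha22] O. Shamir. The implicit bias of benign overfitting. *COLT*, 2022.

[SHN+18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

[SKHL20] S. Sagawa, P. W. Koh, T. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.

[SRKL20] S. Sagawa, A. Raghunathan, P. W. Koh, and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020.

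[Stu00] J. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 2000.

[WBTY24] J. Wu, P. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss. *COLT*, 2024.

[WCHH22] K. A. Wang, N. Chatterji, S. Haque, and T. Hashimoto. Is importance weighting incompatible with interpolating classifiers? *ICLR*, 2022.

[WP94] T. Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. *Optimization*, 1994.

[XYR21] D. Xu, Y. Ye, and C. Ruan. Understanding the role of importance weighting for deep learning. *ICLR*, 2021.

[ZDKR23] R. Zhai, C. Dan, Z. Kolter, and P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. *ICLR*, 2023.

[ZT26] Y. Zhao and C. Thrampoulidis. Why loss re-weighting works if you stop early: Training dynamics of unconstrained features. arXiv:2601.12011, 2026.

## Organization of the supplementary material

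1. Section A describes the nearly optimal points of the worst-group loss.
2. Section B analyzes the dynamics and proves Theorem 1.
3. Section C proves Theorems 2 and 3 and Proposition 1.
4. Section D proves Proposition 2.

Throughout, $f_g=L_g+c_g-F_\star$ and $\bar f_g=\bar L_g+c_g-F_\star$. Constants $C$ may change between lines, but never depend on time or on $\varepsilon$. The losses $\ell_i$ and $\bar\ell_i$ are convex, with gradients and Hessians of norm at most one. For $\hat w=\hat w(\delta)$, the KKT conditions of (2) give $\alpha_j\ge0$ with
$$\hat w=\sum_j\alpha_jz_j,\qquad\|\hat w\|^2=\sum_j\alpha_jm_j.\tag{6}$$

## A Margin properties of the worst-group loss

### A.1 The margins are well defined

**Lemma 1.** *The minimum of $\bar F$ is attained and equals $F_\star$. A point $\bar v$ as in Section 3.1 exists, and the vectors $a_g$, $g\in\mathcal T$, do not depend on its choice. The sets $\mathcal T_r$ increase strictly until they equal $\mathcal T$. For each $r\ge0$ there is $d_r\perp V_r$ with*
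$$\langle a_g,d_r\rangle\le0\quad(g\in\mathcal T),\qquad\langle a_g,d_r\rangle\le-1\quad(g\in\mathcal T\setminus\mathcal T_r).\tag{7}$$

*Proof.* The function $\bar F$ depends only on the projection onto $V=\operatorname{span}\{z_j:j\in\mathcal N\}$. Suppose that $v\in V$ has $\langle z_j,v\rangle\ge0$ for all $j\in\mathcal N$. Then $v+R\bar u\in\mathcal C$ for large $R$, so all these inner products vanish and $v=0$. Every nonzero $v\in V$ therefore has a negative margin on $\mathcal N$. Hence $\bar F$ is coercive on $V$ and attains its minimum. This minimum is $F_\star$, because $F\ge\bar F$ and $F(v+R\bar u)\to\bar F(v)$ as $R\to\infty$.

For each non-tight group, choose a minimizer at which it is below $F_\star$. The average of these points is a valid $\bar v$; if all groups are tight, any minimizer is. In particular $\mathcal T\neq\emptyset$.

For tight $g$, the function $\bar L_g$ is constant on the convex set of minimizers. The map $x\mapsto\log(1+\sum_je^{-x_j})$ has a positive definite Hessian. So the margins $\langle z_j,v\rangle$ with $j\in\mathcal N$ and $g(j)=g$ are constant on that set, and hence so is $\nabla\bar L_g$.

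Let $b_h$ be the projection of $a_h$ onto $V_r^\perp$. If $g\in\mathcal T\setminus\mathcal T_r$, then $-b_g$ is outside the cone generated by $\{b_h:h\in\mathcal T\}$. Farkas' lemma gives $d\in V_r^\perp$ with $\langle a_h,d\rangle\le0$ for all $h\in\mathcal T$ and $\langle a_g,d\rangle<0$. Summing over these $g$ and scaling gives (7).

Finally, $g\in\mathcal T_{r-1}$ implies $a_g\in V_r$, so $\mathcal T_{r-1}\subseteq\mathcal T_r$. Suppose that $\mathcal T_{r-1}=\mathcal T_r\ne\mathcal T$. A small step from $\bar v$ along $d_r$ leaves $\bar L_g$ unchanged for $g\in\mathcal T_r$. It strictly lowers the other tight groups and keeps the non-tight groups below $F_\star$. This contradicts the definition of tightness. ∎

### A.2 Nearly optimal points

**Lemma 2.** *Let $\hat w=\hat w(\delta)$ with $\delta$ as in (4).*

*(a) There are $\varepsilon_0\in(0,1]$ and a curve $v:(0,\varepsilon_0]\to\mathbb R^p$ of finite length such that $u(\varepsilon)=\hat w\log(1/\varepsilon)+v(\varepsilon)$ satisfies $F(u(\varepsilon))\le F_\star+\varepsilon$.*

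*(b) If $\varepsilon\in(0,1]$ and $F(w)\le F_\star+\varepsilon$, then $\langle\hat w,w\rangle\ge\|\hat w\|^2\log(1/\varepsilon)-C$.*

*Proof of (a).* Let $r$ range over $0,\dots,K-1$. Put
$$A=\max\Big\{1,\tfrac12\Big(\sum_r\|d_r\|\Big)^2\Big\},\qquad s_r=\frac{\varepsilon^{2^{-r-1}}}{2A},\qquad v(\varepsilon)=\bar v+\sum_rs_rd_r+R\bar u,$$
with $R$ chosen below. Each $s_r$ is bounded and monotone in $\varepsilon$, so the curve has finite length. Also $s_0\le s_1\le\cdots$. Both $\hat w$ and $\bar u$ lie in $\mathcal C$, so they do not affect any $\bar f_g$.

Let $g\in\mathcal T_r\setminus\mathcal T_{r-1}$. The function $\bar f_g$ depends only on the projection onto $V_{r+1}$, so the vectors $d_k$ with $k>r$ do not affect it either. Smoothness and $\bar f_g(\bar v)=0$ give
$$\bar f_g(u(\varepsilon))\le\sum_{k\le r}s_k\langle a_g,d_k\rangle+As_r^2.$$
For $r=0$, (7) bounds this by $\varepsilon/4$. For $r\ge1$, it gives the bound
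$$-s_{r-1}+As_r^2=-\frac{\varepsilon^{\delta_g}}{4A}.$$
For non-tight $g$, continuity bounds $\bar f_g(u(\varepsilon))$ by a negative constant once $\varepsilon\le\varepsilon_0$. Thus there is $\theta\in(0,\frac12]$, independent of $R$, with $\bar f_g(u(\varepsilon))\le\varepsilon-\theta\varepsilon^{\delta_g}$ for every $g$.

For $i\in I_g$, feasibility of $\hat w$ gives
$$(\ell_i-\bar\ell_i)(u(\varepsilon))\le\sum_{j\in J_i\cap\mathcal S}e^{-\langle z_j,u(\varepsilon)\rangle}\le Ce^{-R}\varepsilon^{\delta_g},$$
with $C$ independent of $R$. Choose $R$ so that $Ce^{-R}\le\theta$.

*Proof of (b).* For tight $g$, write
$$Q_g:=f_g(w)-\langle a_g,w-\bar v\rangle=\frac1{n_g}\sum_{i\in I_g}\big[(\ell_i-\bar\ell_i)(w)+\beta_i\big],$$
where $\beta_i=\bar\ell_i(w)-\bar\ell_i(\bar v)-\langle\nabla\bar\ell_i(\bar v),w-\bar v\rangle$. Both terms in the bracket are nonnegative. As a function of its margins, $\bar\ell_i$ is convex with a positive definite Hessian. Hence
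$$\min\{x^2,|x|\}\le C\beta_i\quad\text{for }x=\langle z_j,w-\bar v\rangle,\ j\in J_i\cap\mathcal N.\tag{8}$$

Let $P_r$ be the projection onto $V_r$. We prove by induction that
$$\|P_r(w-\bar v)\|\le C\varepsilon^{2^{-r}}\qquad\text{and}\qquad Q_g\le C\varepsilon^{2^{-r}}\quad(g\in\mathcal T_r).$$
The first bound is trivial for $r=0$. Assume it for some $r$. Summing and normalizing the vectors $\lambda$ in (3) gives a fixed probability vector $\lambda$ with support exactly $\mathcal T_r$ and $\sum_g\lambda_ga_g\in V_r$. Therefore
$$\sum_g\lambda_gQ_g\le\varepsilon+C\|P_r(w-\bar v)\|\le C\varepsilon^{2^{-r}},$$
which gives the second bound. By (8), $|\langle z_j,w-\bar v\rangle|\le C\varepsilon^{2^{-r-1}}$ for all the vectors $z_j$ that span $V_{r+1}$. This is the first bound for $r+1$.

Since $F(w)\le F_\star+1$, all $\ell_i(w)\le C$, and so all margins are at least $-C$. If $j\in J_i\cap\mathcal S$ belongs to a tight group $g$, then also
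$$e^{-\langle z_j,w\rangle}\le e^{\ell_i(w)}-e^{\bar\ell_i(w)}\le C(\ell_i-\bar\ell_i)(w)\le C\varepsilon^{\delta_g}.$$
Thus $\langle z_j,w\rangle\ge m_j\log(1/\varepsilon)-C$ for every $j$. Now apply (6). ∎

## B Implicit bias on arbitrary data

### B.1 From averaged iterates to the last iterate

For a comparator $u$, write $\Delta_t(u)=\|w_{t+1}-u\|^2-\|w_t-u\|^2$. The next lemma holds for any sequence $(w_t)$.

**Lemma 3.** *Let $u_t=\hat w\log t+v_t$ with $\sum_t\|v_{t+1}-v_t\|<\infty$, and let $\varphi\ge1$ be nondecreasing. Suppose that for all $T\ge1$,*
$$\text{(i)}\ \ \sum_{t\le T}\Delta_t(u_t)\le C\log(2T),\qquad\text{(ii)}\ \ \langle\hat w,\bar w_T\rangle\ge\|\hat w\|^2\log T-\varphi(T).$$
*Then $\|w_T-\hat w\log T\|=O\big(\sqrt{\varphi(T)\log(2T)}\big)$.*

*Proof.* Put $\rho_t=w_t-u_t$, $M_T=\max_{t\le T}\|\rho_t\|$ and $\omega_t=\log\frac t{t-1}$. Expanding the square gives
$$\|\rho_t\|^2\le\|w_t-u_{t-1}\|^2-2\langle\rho_t,u_t-u_{t-1}\rangle.$$
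Sum this over $t$ and use (i) and the finite variation of $(v_t)$:
$$\|\rho_T\|^2\le C\log(2T)+CM_T-2\sum_{t=2}^T\omega_t\langle\hat w,\rho_t\rangle.$$
By (ii), $R_t:=\sum_{s\le t}\langle\hat w,\rho_s\rangle\ge-Ct\varphi(T)$ for $t\le T$. Since $\omega_t$ decreases, summation by parts gives
$$\sum_{t=2}^T\omega_t\langle\hat w,\rho_t\rangle=\omega_TR_T+\sum_{t=2}^{T-1}(\omega_t-\omega_{t+1})R_t-\omega_2R_1\ge-C\varphi(T)\log(2T).$$
Here we used $T\omega_T+\sum_{t=2}^{T-1}t(\omega_t-\omega_{t+1})=\log(2T)$. Hence $M_T^2\le C\varphi(T)\log(2T)+CM_T$, which proves the claim. ∎

### B.2 Controlling the discretization error

On non-separable data, the group gradients need not vanish at the optimum. We must therefore show that the terms $\eta\|G_t\|^2$ do not accumulate. Define
$$b=1+\max_g(F_\star-c_g),\qquad\kappa=\frac{e^{-2nb}}{4n},\qquad D_t=\sum_gq_{t,g}\min\{1,f_g(w_t)^2\}.$$
Note that $b\ge1$, that $f_g\ge-b$ everywhere, and that $\kappa\le1/(2b)$. The first lemma gains a multiple of $D_t$ over the usual convexity inequality.

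**Lemma 4.** *If $\varepsilon\in[0,1]$ and $F(u)\le F_\star+\varepsilon$, then for all $w$ and $g$,*
$$\langle\nabla L_g(w),u-w\rangle\le2\varepsilon-f_g(w)-\kappa\min\{1,f_g(w)^2\}.$$

*Proof.* Let $B=L_g(u)-L_g(w)-\langle\nabla L_g(w),u-w\rangle$. This is the average over $i\in I_g$ of the KL divergence between the softmax predictions at $w$ and at $u$. The true class has probability $e^{-\ell_i}$, and $\ell_i(u)\le nb$. By Pinsker's inequality, the $i$-th divergence is at least
$$2\big(e^{-\ell_i(w)}-e^{-\ell_i(u)}\big)^2\ge\tfrac12e^{-2nb}\min\{1,(\ell_i(w)-\ell_i(u))^2\}.$$
Some $i\in I_g$ has $|\ell_i(w)-\ell_i(u)|\ge|f_g(w)-f_g(u)|$. Therefore $B\ge2\kappa\min\{1,(f_g(w)-f_g(u))^2\}$. Since $|f_g(u)|\le b$ and $f_g(u)\le\varepsilon$,
$$\kappa\min\{1,f_g(w)^2\}\le B+2\kappa f_g(u)^2\le B+|f_g(u)|\le B-f_g(u)+2\varepsilon.$$
Substituting the definition of $B$ finishes the proof. ∎

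The second lemma bounds the discretization error by a small multiple of the same quantity.

**Lemma 5.** *If $\eta\le1/8$ and $\nu\le1/(3b)$, then*
$$\frac\eta2\sum_{t\le T}\|G_t\|^2\le1+9(\eta^{1/3}+\nu)\sum_{t\le T}D_t.$$

*Proof.* Let $\tau=\eta^{1/3}\le\frac12$ and $h(s)=\tau\tanh(s/\tau)$. Then
$$|h(s)|\le\min\{\tau,|s|\},\qquad0\le h'\le1,\qquad1-h'(s)\le\frac{\min\{1,s^2\}}{\tau^2},\qquad|h''|\le\frac1\tau.$$
We track $H(q,w)=\sum_gq_gh(f_g(w))$, which is bounded by $\frac12$ in absolute value.

*The step in $w$.* We have $\|\nabla_wH(q_t,w_t)-G_t\|\le D_t/\tau^2$ and $\|G_t\|\le1$. The Hessian of $H$ in $w$ has norm at most $1+1/\tau$. Consequently,
$$
\begin{aligned}
H(q_t,w_{t+1})-H(q_t,w_t)&\le-\eta\|G_t\|^2+\frac{\eta D_t}{\tau^2}+\frac{\eta^2}2\Big(1+\frac1\tau\Big)\|G_t\|^2\\
&\le-\frac\eta2\|G_t\|^2+\tau D_t.
\end{aligned}\tag{9}
$$

*The step in $q$.* We claim that
$$H(q_t,w_t)-H(q_{t-1},w_t)\le8(\tau+\nu)D_t.\tag{10}$$
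If $D_t\ge\frac14$, this holds because the left side is at most $2\tau$.

Otherwise, let $X=f_g(w_t)$ with $g$ drawn from $q_t$. Put $Y=1-e^{-\nu X}$ and $Z=\mathbb Ee^{-\nu X}$. Inverting the weight update gives $q_{t-1,g}=q_{t,g}e^{-\nu f_g(w_t)}/Z$. The left side of (10) therefore equals
$$\frac1Z\,\mathbb E\big[(h(X)-\mathbb Eh(X))\,Y\big].$$
Since $\Pr(|X|>1)\le D_t<\frac14$, we have $Z\ge\frac34e^{-\nu}\ge\frac12$.

On $\{|X|\le1\}$ we have $|Y|\le2\nu|X|$. Since $\mathbb Eh(X)^2\le D_t$, Cauchy–Schwarz bounds this part of the expectation by $2\nu D_t$. On $\{|X|>1\}$ we have $|Y|\le1$, because $\nu X\ge-\frac13$. This part is at most $2\tau D_t$. This proves (10).

Add (9) and (10) and sum over $t$. The left sides telescope to a number that is at least $-1$. ∎

### B.3 Proof of Theorem 1

Choose $\eta_0$ so that $9(\eta_0^{1/3}+\eta_0)\le\kappa$. This also implies the hypotheses of Lemma 5. Define
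$$\Lambda_T=\frac1\nu\log\sum_gq_{0,g}\exp\Big(\nu\sum_{t\le T}f_g(w_t)\Big),\qquad\Lambda_0=0.$$
The weight update and Jensen's inequality give
$$\Lambda_t-\Lambda_{t-1}=-\frac1\nu\log\sum_gq_{t,g}e^{-\nu f_g(w_t)}\le\sum_gq_{t,g}f_g(w_t).\tag{11}$$
Keeping one term in the definition of $\Lambda_T$ gives
$$\sum_{t\le T}f_g(w_t)\le\Lambda_T+C\quad\text{for every }g.\tag{12}$$
By convexity, (12) implies
$$0\le T\big(F(\bar w_T)-F_\star\big)\le\Lambda_T+C.\tag{13}$$

Take any comparators with $F(u_t)\le F_\star+\varepsilon_t$ and $\varepsilon_t\in[0,1]$. The update of $w_t$ gives
$$\frac{\Delta_t(u_t)}{2\eta}=\langle G_t,u_t-w_t\rangle+\frac\eta2\|G_t\|^2.$$
Sum over $t$ and apply Lemma 4, Lemma 5 and (11). By the choice of $\eta_0$, the total coefficient of $\sum_tD_t$ is nonpositive. We obtain
$$\frac1{2\eta}\sum_{t\le T}\Delta_t(u_t)+\Lambda_T\le1+2\sum_{t\le T}\varepsilon_t.\tag{14}$$
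We use this inequality twice, with the curve $u(\cdot)$ of Lemma 2(a).

*A fixed comparator.* Take $u_t=u(\varepsilon_0/T)$ for all $t\le T$. The sum telescopes, so
$$\Lambda_T\le3+\frac{\|w_1-u(\varepsilon_0/T)\|^2}{2\eta}=O(\log^2T).$$
By (13), $F(\bar w_T)-F_\star=O(\log^2T/T)$. Lemma 2(b) then gives condition (ii) of Lemma 3 with $\varphi(T)=C\log\log(T+2)$. The constant absorbs the finitely many small values of $T$.

*A moving comparator.* Take $u_t=u(\varepsilon_0/t)$, which has the form required in Lemma 3. Since $\Lambda_T\ge-C$ by (13), inequality (14) gives condition (i).

Lemma 3 now yields (5). ∎

## C Separable data

### C.1 A one-step inequality for any step size

Let $\gamma_g=\max_hc_h-c_g$, so that $f_g=L_g-\gamma_g$. Let $\hat w=\hat w(\delta)$ with $\delta$ as in Theorem 2.

**Lemma 6.** *On separable data, for each $\eta>0$ there is a vector $v$ with the following property. For every $\varepsilon\in(0,1]$, every probability vector $q_t$ and every realization of $\xi_t$,*
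$$\frac1{2\eta}\Delta_t\big(\hat w\log(1/\varepsilon)+v\big)\le\varepsilon-\sum_gq_{t,g}\big(L_{t,g}(w_t)-\gamma_g\big).$$

*Proof.* Let $u^\circ=\hat w\log(1/\varepsilon)+R\bar u$. For a sufficiently large fixed $R$ and all $i\in I_g$,
$$\ell_i(u^\circ)\le|J_i|e^{-R}\varepsilon^{\delta_g}\le\varepsilon+\gamma_g.$$
Hence $L_{t,g}(u^\circ)\le\varepsilon+\gamma_g$. The vector $-G_t$ is a nonnegative combination of the $z_j$ with total weight at most one. Thus $\langle G_t,\bar u\rangle\le-\|G_t\|\le-\|G_t\|^2$. Setting $v=(R+\eta/2)\bar u$, we find
$$\frac1{2\eta}\Delta_t\Big(u^\circ+\frac\eta2\bar u\Big)=\langle G_t,u^\circ-w_t\rangle+\frac\eta2\big(\langle G_t,\bar u\rangle+\|G_t\|^2\big)\le\langle G_t,u^\circ-w_t\rangle.$$
Convexity of the $L_{t,g}$ completes the proof. ∎

### C.2 Proof of Theorem 2

Define $\Lambda_T$ with $L_{t,g}(w_t)-\gamma_g$ in place of $f_g(w_t)$. With this replacement, (11) and (12) hold on every sample path. Applying (12) to a group with $\gamma_g=0$ gives $\Lambda_T\ge-C$.

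Summing Lemma 6 with $\varepsilon=1/t$ and using (11) gives condition (i) of Lemma 3 for $u_t=\hat w\log t+v$. Summing it with $\varepsilon=1/T$ gives
$$\Lambda_T\le C\log^2(2T),\qquad\|w_{T+1}\|\le C\log(2T),$$
with deterministic constants. In particular, $\ell_i(w_t)\le B_T:=C\log(2T)$ for $t\le T$. By (12), for $i\in I_g$,
$$\sum_{t\le T}\xi_{t,i}\ell_i(w_t)\le\gamma_gT+C\log^2(2T).\tag{15}$$

Fix $i$ and $T$, and put $X_t=\xi_{t,i}\ell_i(w_t)/B_T\in[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp\Big(\sum_{t\le T}\big(\tfrac12\mathbb E[X_t\mid\text{past}]-X_t\big)\Big)\le1.$$
By Markov's inequality, the exponent exceeds $2\log T$ with probability at most $T^{-2}$. Also $\mathbb E[X_t\mid\text{past}]\ge\pi\ell_i(w_t)/B_T$. The Borel–Cantelli lemma and (15) show that, almost surely, for all large $T$,
$$\ell_i(\bar w_T)\le\frac1T\sum_{t\le T}\ell_i(w_t)\le C\Big(\gamma_g+\frac{\log^2T}T\Big).$$
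For $j\in J_i$ we have $e^{-\langle z_j,w\rangle}\le e^{\ell_i(w)}-1$. Hence $\langle z_j,\bar w_T\rangle\ge m_j\log T-O(\log\log T)$. By (6), condition (ii) holds with $\varphi(T)=C\log\log(T+2)$ for an almost surely finite $C$. Lemma 3 gives (5). ∎

### C.3 Proof of Theorem 3

Apply Lemma 6 with full batches and $c=0$. The weighted losses are nonnegative, so the choice $\varepsilon=1/t$ gives condition (i) of Lemma 3. The choice $\varepsilon=1/T$ gives
$$\sum_{t\le T}\sum_gq_{t,g}L_g(w_t)=O(\log^2T).\tag{16}$$
In particular, weights bounded away from zero have regret $O(\log^2T)$.

Suppose that $\mathrm{Reg}_T\le T^{o(1)}$. By (16) and convexity, $L_g(\bar w_T)\le T^{-1+o(1)}$ for every $g$. All margins of $\bar w_T$ are therefore at least $(1-o(1))\log T$. By (6), condition (ii) holds with $\varphi(T)=o(\log T)$, and taking a running maximum makes $\varphi$ nondecreasing. Lemma 3 gives $w_T/\log T\to\hat w(\mathbf 1)$.

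Conversely, this convergence implies $L_g(w_t)\le t^{-1+o(1)}$ for every $g$. Hence $\mathrm{Reg}_T\le\max_g\sum_{t\le T}L_g(w_t)\le T^{o(1)}$. ∎

### C.4 Proof of Proposition 1

By Theorem 2, $e^{-\langle z_j,w_t\rangle}=t^{-\langle z_j,\hat w\rangle+o(1)}$. So all losses tend to zero, and the terms with $\langle z_j,\hat w\rangle>1$ are summable in $t$.

Put $A_t=\sum_hq_{t,h}L_h(w_t)$. The identity in (11) gives $\Lambda_t-\Lambda_{t-1}=(1+o(1))A_t$. Moreover,
$$\langle\hat w,-\nabla\ell_i(w)\rangle=1-e^{-\ell_i(w)}+\sum_{j\in J_i}e^{-\langle z_j,w\rangle-\ell_i(w)}\big(\langle z_j,\hat w\rangle-1\big).$$
Thus $\langle\hat w,w_{t+1}-w_t\rangle$ equals $\eta(1+o(1))A_t$ plus a summable term. Summing and using Theorem 2 again, we get $\Lambda_T=(\|\hat w\|^2/\eta+o(1))\log T$. Finally,
$$q_{T,g}=q_{0,g}\exp\Big(\nu\sum_{t\le T}L_g(w_t)-\nu\Lambda_T\Big),$$
and the sum in the exponent is bounded for the group in question. ∎

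## D Proof of Proposition 2

**Part (a).** Let $x_+$ be the smallest example of group 1 and $x_-$ the largest of group 2. Label group 1 as positive and write the classifier as $ax+b$. For either margin vector, feasibility forces $a>0$.

Suppose that no constraint of group 2 is active. By the KKT conditions, $(a,b)$ is then a nonnegative combination of vectors $(x_i,1)$ with $x_i\in[0,1]$. This gives $b\ge a$ and, almost surely, $ax_-+b>0$, which is infeasible. So the constraint at $x_-$ is active. By the symmetric argument, so is the constraint at $x_+$.

The decision threshold is therefore $x_-$ for $\hat w(1,0)$ and $(x_++x_-)/2$ for $\hat w(1,1)$. The worst-group error is the absolute value of the threshold. The claim follows from $\mathbb Ex_+=1/(n_1+1)$ and $\mathbb E|x_-|=1/(n_2+1)$.

**Part (b).** We pass to the limit in the dual problem, in the spirit of [Sha22]. For $p\ge n$ the vectors $z_i$ are almost surely linearly independent, hence separable. As $p\to\infty$, their Gram matrix converges in probability to
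$$\Gamma=\big[\langle\mu_{g(i)},\mu_{g(k)}\rangle\big]_{i,k}+\sigma^2I\succ0.$$
The maximizer of $\sum_im_i\alpha_i-\frac12\alpha^\top\Gamma\alpha$ over $\alpha\ge0$ is unique and continuous in $\Gamma\succ0$. By symmetry it has a common value $\alpha_g$ on each group. The margin of a fresh example from group $g$ thus converges in probability to a constant $s_g$, where
$$s_g=\sum_hn_h\alpha_h\langle\mu_g,\mu_h\rangle,\qquad\sigma^2\alpha_g=(\delta_g-s_g)_+.\tag{17}$$
The second identity is the KKT condition of the limiting dual.

Take $\delta=(1,0)$ and suppose that $s_2\ge0$. Then $\alpha_2=0$ by (17). We must have $\alpha_1>0$, since otherwise $s_1=0$ and (17) fails for group 1. But then $s_2=n_1\alpha_1\langle\mu_1,\mu_2\rangle<0$, a contradiction. So $s_2<0$, and the error on group 2 tends to one.

Take $\delta=(1,1)$, and fix $w_\circ$ with $\langle w_\circ,\mu_1\rangle=\langle w_\circ,\mu_2\rangle=1$. Complementary slackness gives $\alpha^\top\Gamma\alpha=\sum_i\alpha_i$. Therefore
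$$\sum_i\alpha_i=\Big\langle w_\circ,\sum_i\alpha_i\mu_{g(i)}\Big\rangle\le\|w_\circ\|\Big(\sum_i\alpha_i\Big)^{1/2}.$$
Hence $\alpha_g\le\|w_\circ\|^2$, and (17) gives $s_g\ge1-\sigma^2\|w_\circ\|^2$. This is positive when $\sigma<1/\|w_\circ\|$, so both group errors tend to zero. ∎
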